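# Optimal Out-of-Domain Certificates for Blackbox Functions of Several Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking, retrieval, verification and few-shot prediction are evaluated by losses that depend on several independent data points. The existing blackbox certificate for such losses replaces a shift of the data distribution by an arbitrary shift of whole tuples. It therefore stays loose, and can stay vacuous, even with unlimited data. In this paper we determine how well the true worst-case risk can be certified. For every bounded loss of $r\ge2$ points, we construct a certificate from $n$ samples whose excess over the worst-case risk in a Hellinger ball of radius $\rho$ is $O_r(\rho^2n^{-1/3}+n^{-1/2})$. The guarantee holds for all radii at once and involves no dimension, smoothness or complexity assumption. We also prove a matching lower bound, which applies even if the loss is fully known. The parametric rate is thus unattainable once two points interact, and the sample complexity of accuracy $\Delta$ is $\Theta_r(\Delta^{-2}+\rho^6\Delta^{-3})$. For Rényi balls of any order $\alpha\in(0,1)$, we show that the optimal rate is $n^{-(1-\alpha)/(2-\alpha)}$.

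## 1. Introduction

A deployed model rarely meets the distribution on which it was tested, and many measures of its quality are not averages over single examples. The AUC compares two examples, face verification accepts or rejects a pair, and a few-shot predictor answers a query after reading several demonstrations. When the environment changes, all of these points are drawn independently from the new distribution.

Formally, let $P$ be the in-domain distribution on a space $\mathcal Z$, and let $\ell\colon\mathcal Z^r\to[0,1]$ be a loss that includes the model. The quantity to be certified is

$$\sup_{Q:\ H(P,Q)\le\rho}\ \mathbb E_{Z_1,\dots,Z_r\overset{iid}{\sim}Q}\big[\ell(Z_1,\dots,Z_r)\big],\tag{1}$$

where $H$ is the Hellinger distance.

Weber et al. (2022) showed that Hellinger balls admit certificates for blackbox losses. Their Gramian bound is exact for the 0-1 loss of a single point. To cover the AUC, they regard a pair as one point and enlarge the radius. This forgets that the two points remain independent after the shift, and more data cannot recover what is lost (Section 4). Keeping independence makes (1) a nonconvex problem with one free weight for every point of $\mathcal Z$. Convex duality no longer applies, and the weights are unbounded, so they can overfit small parts of a sample.

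| Reference | Loss | Shift | Excess over the worst-case risk |
|---|---|---|---|
| Weber et al. (2022) | 0-1 loss of one point | Hellinger | vanishes |
| Xu et al. (2026) | 0-1 loss of one point | transport, $f$-divergence | vanishes |
| Weber et al. (2022) | AUC | Hellinger | does not vanish |
| This paper | any bounded loss of $r\ge 2$ points | Hellinger | $\Theta_r(\rho^2n^{-1/3}+n^{-1/2})$ |

*Table 1. Certificates for blackbox losses.*

We find the exact statistical price of certifying (1). Our contributions are the following.

- We give a finite-sample certificate that converges to the true worst-case risk for every bounded loss of $r$ points, at a rate that depends on neither the loss nor the distribution.
- We prove that its dependence on the sample size and the radius is optimal, with no logarithmic gap. The rate changes character at $\rho\asymp n^{-1/12}$.
- We obtain the optimal rate for every Rényi order in $(0,1)$, and we extend the certificate to class-conditional shifts, which is the setting of the AUC.

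## 2. Distributional Robustness for Blackbox Functions of Several Samples

Throughout, $\mathcal Z$ is a standard Borel space, $r\ge2$, and $\ell\colon\mathcal Z^r\to[0,1]$ is measurable. We normalize $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

A Hellinger shift can put mass on inputs that never occur under $P$, and a blackbox may fail on all of them. We represent these inputs by one extra point $\bot$, and set $\ell=1$ on every tuple that contains $\bot$.

**Definition 2.1 (Worst-case risk).** $\mathcal R_\rho(P)$ is the supremum (1), taken over distributions $Q$ on $\mathcal Z\cup\{\bot\}$.

This quantity is at least the supremum over distributions on $\mathcal Z$, and a blackbox certificate cannot aim lower. Indeed, take any $P$-null point and reset the loss to $1$ on the tuples that contain it. No value of $\ell$ on the sample changes, and the two suprema become equal.

Let $P_n$ be the empirical distribution of $Z_1,\dots,Z_n\overset{iid}{\sim}P$. Moving the singular part of $Q$ to $\bot$ preserves the distance and cannot lower the risk. Hence

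$$\mathcal R_\rho(P_n)=1-\min_{w}\ \frac1{n^r}\sum_{i_1,\dots,i_r=1}^n w_{i_1}\cdots w_{i_r}\big(1-\ell(Z_{i_1},\dots,Z_{i_r})\big),\tag{2}$$

where $w\in\mathbb R_+^n$ is subject to $\frac1n\sum_i w_i\le1$ and $\frac1n\sum_i\sqrt{w_i}\ge1-\rho^2$. Weber et al. set aside balls centered at $P_n$, because a continuous $P$ is at distance one from $P_n$. We show that the two worst-case values are close nevertheless.

We first outline the argument. Move the center of the ball along the segment from $P_n$ to $P$. After a small regularization, a worst-case distribution $Q$ at any point of this path has density

$$w(z)\ \propto\ \big(1-\lambda L(z)\big)^{-2},\qquad L(z)=\mathbb E_{T\sim Q^{r-1}}[\ell(z,T)],$$

for some $\lambda<1$. The derivative of the worst-case value along the path is then a series in the deviations $\int L^j\,d(P_n-P)$.

The function $L$ depends on the whole sample. However, $L^j$ is the mean of $\prod_{k\le j}\ell(\cdot,T_k)$ over $j$ independent tuples, which we call a *fingerprint*. The $j$-th deviation is therefore controlled by the information that a fingerprint carries about the sample. This information is small because $w$ is a function of $L$: the first tuples of a fingerprint estimate $L$, and so they predict where the later tuples will fall.

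**Theorem 2.2.** *There is a universal constant $C$ with the following property. For every $P$, every $\ell\colon\mathcal Z^r\to[0,1]$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\rho\in(0,1)$,*

$$\big|\mathcal R_\rho(P_n)-\mathcal R_\rho(P)\big|\le Cr\big(\rho^2\tau^{1/3}+\tau^{1/2}\big),\qquad \tau:=\frac{r+\log(2/\delta)}{n}.\tag{3}$$

The cube root cannot be avoided by any method. Call a possibly randomized function $U$ of the sample a *valid certificate* if $\mathbb P\,(U\ge\mathcal R_\rho(P))\ge3/4$ for every $P$.

**Theorem 2.3.** *For every $r\ge2$ there are a space $\mathcal Z$ and a fixed loss $\ell\colon\mathcal Z^r\to\{0,1\}$ with the following property. Let $n\ge r$ and $\rho\in(0,1)$, and suppose that $(1-\rho^2)^r\ge\xi>0$. For every valid certificate $U$ there is a distribution $P$ under which, with probability at least $1/2$,*

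$$U-\mathcal R_\rho(P)\ \ge\ c_\xi\Big(r\rho^2(r/n)^{1/3}+(r/n)^{1/2}\Big).\tag{4}$$

*The constant $c_\xi>0$ depends only on $\xi$.*

The proofs are in Appendix A. We make three observations.

First, the condition involving $\xi$ only excludes radii at which the risk is close to $1$ for every loss, since $\mathcal R_\rho(P)\ge1-(1-\rho^2)^{2r}$. In the remaining range and at fixed confidence, the cube-root terms of (3) and (4) agree in $n$, $\rho$ and $r$. The parametric terms differ by a factor $r$.

Second, the lower bound depends neither on blackbox access nor on the point $\bot$. The loss is known to the certifier, and the space in the proof already contains a null point that behaves like $\bot$.

Third, the exponent has a concrete source. Suppose that a rare subpopulation has mass $p$, and that the model succeeds on a fraction $q$ of its pairs. If the subpopulation splits into two halves with no successful pair inside either, a shift towards one half raises the risk by about $\sqrt p$. If the successful pairs are spread at random and $q\gg\sqrt p$, no shift achieves this. The two cases look alike while a sampled point has less than one successful partner on average, that is, while $npq\ll1$. These conditions meet at $\sqrt p\asymp n^{-1/3}$.

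## 3. Certifying Out-of-domain Generalization

### 3.1 Finite Sample Results

Write $\Delta_{n,\rho}$ for the right-hand side of (3).

**Corollary 3.1 (Optimal certificate).** *With probability at least $1-\delta$, for all $\rho\in(0,1)$,*

$$\mathcal R_\rho(P)\ \le\ \mathcal R_\rho(P_n)+\Delta_{n,\rho}\ \le\ \mathcal R_\rho(P)+2\Delta_{n,\rho}.$$

*Fix $r$, $\delta\le1/4$ and $\rho_0<1$. Uniformly over $\rho\le\rho_0$ and small $\Delta$, the number of samples needed to certify every bounded loss with excess at most $\Delta$ is $\Theta(\Delta^{-2}+\rho^6\Delta^{-3})$.*

This follows directly from Theorems 2.2 and 2.3. The radius may be chosen after seeing the data, and any upper bound on the program (2) also yields a valid certificate. After replacing $\delta$ by $\delta/m$, the same sample can be used to select the most robust of $m$ models.

### 3.2 Specific Distribution Shifts

#### 3.2.1 Rényi Shifts

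For $\alpha\in(0,1)$ let $D_\alpha(Q,P)=1-\int (dQ)^\alpha(dP)^{1-\alpha}$. This is an increasing function of the Rényi divergence of order $\alpha$, and $D_{1/2}=H^2$. Define $\mathcal R^\alpha_\eta(P)$ as in Definition 2.1, with the constraint $D_\alpha(Q,P)\le\eta$.

**Theorem 3.2.** *Let $\beta=(1-\alpha)/(2-\alpha)$.*

*(a) With probability at least $1-\delta$, for all $\eta\in(0,1)$,*

$$\big|\mathcal R^\alpha_\eta(P_n)-\mathcal R^\alpha_\eta(P)\big|\le C_\alpha\, r\,\tau^\beta .$$

*If $\alpha<2/3$, the bound improves to $C_\alpha r(\eta\tau^\beta+\tau^{1/2})$.*

*(b) Let $n\ge r$ and $(1-\eta)^r\ge\xi>0$. The conclusion of Theorem 2.3 holds for $\mathcal R^\alpha_\eta$ with excess $c_{\alpha,\xi}(r/n)^{1/2}$. If $r\eta\ge C_{\alpha,\xi}(r/n)^\beta$, it also holds with excess $c_{\alpha,\xi}\,r\eta\,(r/n)^\beta$.*

For fixed $\alpha$, $\eta$ and $r$, the minimax rate is therefore exactly $n^{-\beta}$.

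#### 3.2.2 Class-Conditional Shifts

Suppose that there are $d$ populations $P^1,\dots,P^d$, and that $r_c\ge1$ of the $r$ arguments of $\ell$ are drawn from population $c$. Each population shifts within its own Hellinger ball, and we observe $n$ independent points from each.

**Theorem 3.3.** *With probability at least $1-\delta$, simultaneously for all choices of the $d$ radii in $(0,1)$, the empirical and population worst-case risks differ by at most $Cr\tau^{1/3}$.*

### 3.3 Specific Loss and Score Functions

**AUC score.** Take the two class-conditional distributions as populations, and let $\ell(x_+,x_-)=\mathbb 1\{h(x_+)<h(x_-)\}$. Theorem 3.3 gives an asymptotically exact certificate for the class-conditional shifts considered by Weber et al. It applies equally to a learned comparator that is not induced by any score.

**Verification and retrieval.** Pair verification errors, bounded triplet losses, and recall among a fixed number of random candidates are bounded functions of a tuple. Corollary 3.1 covers them for any embedding network.

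**Few-shot prediction.** Let $\ell$ be the error on $Z_r$ of a predictor built from $Z_1,\dots,Z_{r-1}$, for instance by prompting. The certificate then covers the entire procedure, with the demonstrations and the query shifting together.

## 4. Comparison with Gramian Certificates

We compare the two certificates in the limit of unlimited data. Put $a=1-\rho^2$. An event of probability $p$ has worst-case probability

$$m(a,p)=\Big(a\sqrt p-\sqrt{(1-a^2)(1-p)}\Big)_+^2 .$$

For a 0-1 score of pairs with mean $p$, the Gramian lower bound is $m(a^2,p)$.

**AUC.** Let all negative examples have score $0$. Let positive examples have score $1$ with probability $p$, and $-1$ otherwise. The worst-case AUC is $a^2m(a,p)$. For $p=0.9$ and $\rho=0.3$, our certificate converges to $0.444$, whereas the Gramian bound is $0.370$.

**Two scores with the same distribution.** Let $a=2^{-1/4}$, so that $\rho\approx0.40$. For a score with mean $1/2$, the Gramian bound is $0$.

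- Let $P$ be uniform on $N$ points, and give each pair an independent fair 0-1 score. As $N\to\infty$, the worst-case score tends to $a^4/2=1/4$. The constant weight $a^2$ attains this limit, and the argument for (15) below shows that no weight does better.
- Let the score be $1$ exactly when both points lie in a given set of probability $2^{-1/2}$. The worst-case score is $m(a,2^{-1/2})^2\approx0.03$.

In both cases the score of a random pair is, in the limit, a fair coin. No certificate based only on the moments of the loss, or even on its full distribution, can be exact for both.

## 5. Related Work

The question addressed here comes from the AUC certificate of Weber et al. (2022). For losses of one point, worst-case risks over $f$-divergence balls have low-dimensional duals (Ben-Tal et al., 2013). Duchi & Namkoong (2021) give upper and lower rates for estimating such risks, and Xu et al. (2026) give asymptotically tight certificates for binary losses that hold for all radii.

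Worst cases over i.i.d. inputs have been studied in simulation. Lam (2016) derives a fixed-point equation and small-radius expansions for Kullback-Leibler balls around a known baseline. Ma & Lejeune (2020) and Dai et al. (2023) train models for the AUC under Wasserstein shifts. To our knowledge, no minimax rate for (1) was known for $r\ge2$.

The closest mathematical results concern random subinstances of dense constraint satisfaction problems (Goldreich et al., 1998; Alon et al., 2003; Rudelson & Vershynin, 2007). The long-standing error bound $n^{-1/4}$ was recently improved to $n^{-1/2}$ for Max-Cut (Bender & Krauthgamer, 2026; He, 2026), and for fixed arity and alphabet (Bei & Wu, 2026). In those problems every variable has bounded influence. Theorem 2.3 shows that the same rate is false for the unbounded weights in (2).

Our proofs use several existing ideas. Fingerprints come from the container method (Kleitman & Winston, 1982), which Blais & Seth (2023) and Seth (2025) applied to sampling problems. The gradual exchange of sample and population is similar in spirit to the greedy analysis of Mathieu & Schudy (2008). Lemma A.1 combines sample compression (Littlestone & Warmuth, 1986) with PAC-Bayesian priors that depend symmetrically on a ghost sample (Catoni, 2007). The second moment calculation in the lower bound is standard for sparse block models (Mossel et al., 2015).

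## 6. Conclusion

We have determined the minimax rate for certifying blackbox losses of several samples under Hellinger shifts, and under Rényi shifts of every order below one. Reweighting the sample attains this rate for every bounded loss. The obstacle to a faster rate is hidden structure inside rare subpopulations.

Our results are statistical. The program (2) is nonconvex, we give no efficient algorithm for it, and we have not computed the constant in (3). Particular losses such as the AUC may admit faster rates than the general case. The optimal dependence of the parametric term on $r$ also remains open.

## References

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 2003.

Bei, X. and Wu, W. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

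Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., and Rennen, G. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 2013.

Bender, I. and Krauthgamer, R. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

Blais, E. and Seth, C. Testing graph properties with the container method. *FOCS*, 2023.

Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.

Dai, S., Xu, Q., Yang, Z., Cao, X., and Huang, Q. DRAUC: An instance-wise distributionally robust AUC optimization framework. arXiv:2311.03055, 2023.

Duchi, J. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.

Goldreich, O., Goldwasser, S., and Ron, D. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.

He, S. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

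Kleitman, D. and Winston, K. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

Lam, H. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research*, 2016.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Technical report, 1986.

Ma, W. and Lejeune, M. A distributionally robust area under curve maximization model. arXiv:2002.07345, 2020.

Mathieu, C. and Schudy, W. Yet another algorithm for dense max cut: Go greedy. *SODA*, 2008.

Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

Rudelson, M. and Vershynin, R. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 2007.

Seth, C. A tolerant independent set tester. arXiv:2503.21441, 2025.

Weber, M., Li, L., Wang, B., Zhao, Z., Li, B., and Zhang, C. Certifying out-of-domain generalization for blackbox functions. *ICML*, 2022. arXiv:2202.01679.

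Xu, H., Lanzetti, N., and Paccagnan, D. Tight out-of-distribution assessment and certification of learning-based methods. arXiv:2612.50624, 2026.

## A. Proofs

We work with a general order $\alpha\in(0,1)$. The Hellinger case is $\alpha=1/2$ and $\eta=\rho^2$. Put $a=1-\eta$ and $b=1/(1-\alpha)>1$, so that $\beta=1/(b+1)$. We write $Pf=\int f\,dP$. The symbol $\lesssim$ hides constants that depend only on $\alpha$.

For a finite measure $\nu$ on $\mathcal Z$, let $F(\nu)=\int(1-\ell)\,d\nu^{\otimes r}$. Symmetrizing $\ell$ does not change $F$, so we take $\ell$ to be symmetric. Call $w\ge0$ *feasible for $P$* if $Pw\le1$ and $Pw^\alpha\ge a$. As in (2),

$$\mathcal R^\alpha_\eta(P)=1-\inf\{F(wP): w\text{ feasible for }P\}.$$

The function $\psi(v)=\alpha v+1-\alpha-v^\alpha$ is nonnegative, vanishes at $1$, and is strongly convex on bounded intervals. Every feasible $w$ satisfies $0\le P\psi(w)\le\eta-\alpha(1-Pw)$. It follows that

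$$Pw\ge1-\eta/\alpha,\qquad P\big[w\mathbb 1\{w\ge2\}\big]\lesssim\eta,\qquad P\big[(\min\{w,16^b\}-1)^2\big]\lesssim\eta.\tag{5}$$

We also use the following bound for independent uniform signs $\sigma_i$, a unit vector $u$ and $0\le\theta<1/2$:

$$\mathbb E\exp\Big(\theta\big(\textstyle\sum_i\sigma_iu_i\big)^2\Big)\le(1-2\theta)^{-1/2}.\tag{6}$$

It follows from $\cosh v\le e^{v^2/2}$ after writing $e^{\theta v^2}=\mathbb E\,e^{\sqrt{2\theta}\,vG}$ with $G$ standard normal.

### A.1 Proof of Theorems 2.2 and 3.2(a)

The claims are trivial if $\tau>1$. Assume that $\tau\le1$ and set $\varepsilon=\tau^\beta$, so that $\tau=\varepsilon^{b+1}$. Define

$$P_s=(1-s)P_n+sP,\qquad W=\frac1{s(1-s)} .$$

For $s\in(0,1)$ we have $W\ge4$ and $P_n+P\le WP_s$.

For $w$ feasible for $P_s$, put

$$\nu=wP_s,\qquad Q=\nu+(1-P_sw)\delta_\bot,\qquad L(z)=\mathbb E_{T\sim Q^{r-1}}[\ell(z,T)].$$

Call $w$ *stationary* if there are $x\in(0,1]$ and $0<\lambda\le1/(1+\varepsilon)$ such that, everywhere on $\mathcal Z$,

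$$w=(x/y)^b,\qquad\text{where } y=1-\lambda L.$$

In that case $y\ge\varepsilon/2$ and $w\le(2/\varepsilon)^b$. We first bound the deviations of $L^j$ for all stationary weights at once.

**Lemma A.1.** *On an event of probability at least $1-\delta$, the following holds for all $s,\eta\in(0,1)$, all stationary $w$ and all $j\ge1$:*

$$\big|(P_n-P)L^j\big|\lesssim\sqrt{\tau K_j\,(P_n+P)L^j}+\tau j\,(\nu+P)L^{j-1},\tag{7}$$

*where*

$$K_j=\log(j+1)+\frac1x+\eta j\,\log W\,\log\Big(e+\frac1{\varepsilon j}\Big).$$

*Proof.* **Step 1: fingerprints and a prior.** Let $Z_1',\dots,Z_n'$ be an independent ghost sample from $P$, with empirical distribution $P_n'$.

A *code* is an element of the disjoint union of five pieces: a light and a heavy copy of $[n]$, a light and a heavy copy of $\mathcal Z$, and $\{\bot\}$. An index $i$ stands for the point $Z_i$, and the other codes stand for themselves. As base measure we use counting measure on the indices and on $\bot$, and $P$ on the copies of $\mathcal Z$. This measure does not depend on the samples.

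A fingerprint $T=(T_1,\dots,T_j)$ consists of $j$ tuples of $r-1$ codes. Let $U(T)\subseteq[n]$ be the set of indices that occur in it. With the convention $0/0=0$, define

$$\Pi_T(z)=\prod_{k=1}^j\ell(z,T_k),\qquad d_i=\Pi_T(Z_i)-\Pi_T(Z_i'),\qquad \Xi(T)=\frac{\big(\sum_{i\notin U(T)}d_i\big)^2}{4\sum_{i\notin U(T)}d_i^2}.$$

For parameters $x',\lambda'\in[0,1]$ and $0\le k<j$, put

$$S_k(z)=\sum_{l=1}^k\big(1-\lambda'\ell(z,T_l)\big),\qquad \varphi_k(z)=(1+S_k(z))^{-b}\exp\big(-(S_k(z)-kx'/8)_+\big).$$

We define a prior $\pi_j$ on fingerprints. Draw $(x',\lambda')$ uniformly from $\{0,1/j,\dots,1\}^2$. Draw a probability vector on the five pieces uniformly from the simplex, and use it to assign a piece to every code independently. Then generate the tuples in order. Given $T_1,\dots,T_k$, draw the codes of $T_{k+1}$ independently within their pieces:

- a light index uniformly, and a light point from $P$;
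- a heavy index $i$ with probability proportional to $\varphi_k(Z_i)+\varphi_k(Z_i')$;
- a heavy point with $P$-density proportional to $\varphi_k$.

Fix $T$ and $i\notin U(T)$. Exchanging $Z_i$ and $Z_i'$ changes neither the function $\Pi_T$ nor the density of $\pi_j$ at $T$, and it reverses the sign of $d_i$. We average over these exchanges, apply (6), and integrate against the base measure. This gives $\mathbb E\int e^{\Xi}\,d\pi_j\le\sqrt2$.

Now sum over $j$ with weights $1/(j(j+1))$ and apply Markov's inequality. With probability at least $1-\delta$ over the sample,

$$\mathbb E_{Z'}\int e^{\Xi}\,d\pi_j\le\frac{2j(j+1)}{\delta}\qquad\text{for all }j\ge1.\tag{8}$$

This event does not involve $s$, $\eta$ or $w$. From now on we fix a sample that satisfies it.

**Step 2: change of measure.** Fix a stationary $w$, and split it as $w_L+w_H$ with $w_L=\min\{w,16^b\}$. Let $\tilde Q$ be the following law on codes. The light index $i$ has mass $(1-s)w_L(Z_i)/n$, and light points have $P$-density $sw_L$. The heavy pieces are defined in the same way from $w_H$, and $\bot$ receives the remaining mass. A code drawn from $\tilde Q$ stands for a point drawn from $Q$.

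Draw the $N=j(r-1)$ codes of $T$ independently from $\tilde Q$. Expectations below are over $T$ and the ghost sample, which are independent. The Donsker-Varadhan inequality, Jensen's inequality and (8) give

$$\mathbb E\,\Xi\le I_j:=\mathbb E\,\mathrm{KL}\big(\tilde Q^{\otimes N}\,\|\,\pi_j\big)+\log\frac{2j(j+1)}\delta .$$

Since $\mathbb E\,\Pi_T(z)=L(z)^j$, we have $n(P_n-P)L^j=\mathbb E\sum_{i=1}^nd_i$. Moreover $d_i^2\le\Pi_T(Z_i)+\Pi_T(Z_i')$, so the Cauchy-Schwarz inequality yields

$$\mathbb E\Big|\sum_{i\notin U(T)}d_i\Big|\le2\sqrt{I_j\,n\,(P_n+P)L^j}.$$

For an index that occurs in $T_k$, bound the $k$-th factor of $\Pi_T$ by $1$. The other tuples are independent of this index, so $\mathbb E\sum_{i\in U(T)}\Pi_T(Z_i)\le N\,\nu L^{j-1}$. Integrating out the ghost sample gives $\mathbb E\sum_{i\in U(T)}\Pi_T(Z_i')\le N\,PL^j$. As $N/n\le\tau j$, it remains to prove that $I_j\lesssim n\tau K_j$.

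**Step 3: earlier tuples predict the weight.** In this step, form $\varphi_k$ with the exact parameters $(x,\lambda)$, and set $\tilde\varphi_k=(x(k+1))^b\varphi_k$.

For fixed $z$, the variable $S_k$ is a sum of $k$ independent variables in $[0,1]$, each with mean $y=y(z)$. The Chernoff bound $\mathbb P(S_k\le ky/2)\le e^{-ky/8}$ gives

$$\mathbb E(1+S_k)^{-2b}\lesssim(1+ky)^{-2b}\le((k+1)y)^{-2b}.$$

If $y>x/2$, then $w<2^b$ and

$$\mathbb E\,e^{-2(S_k-kx/8)_+}\le\mathbb E\,e^{kx/8-S_k}\le e^{kx/8-ky/2}\le e^{-kx/8}.$$

By the Cauchy-Schwarz inequality, $\mathbb E\,\tilde\varphi_k\lesssim w\mathbb 1\{w\ge2^b\}+e^{-kx/16}$ at every point. Together with (5) for $P_s$, this gives

$$\mathbb E\,(P_n+P_n')\tilde\varphi_k=\mathbb E\,(P_n+P)\tilde\varphi_k\lesssim W\big(\eta+e^{-kx/16}\big).\tag{9}$$

If $w_H(z)>0$, then $y<x/16$, and therefore

$$\mathbb E(S_k-kx/8)_+\le\mathbb E\,e^{S_k-kx/8}\le e^{2ky-kx/8}\le1.$$

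At such points, Jensen's inequality gives

$$\mathbb E\log\frac{w}{\tilde\varphi_k}\le1+b\log\frac{1+ky}{(k+1)y}\le1+b\log\Big(1+\frac2{(k+1)\varepsilon}\Big).\tag{10}$$

**Step 4: the information in a fingerprint.** We lower bound the prior in three ways.

- We keep only the grid point $(x',\lambda')$ nearest to $(x,\lambda)$. This adds $2\log(j+1)$ to the divergence.
- The uniform mixture over the simplex gives each sequence of pieces at least $(N+1)^{-4}$ times its probability under any i.i.d. law. Using the piece probabilities of $\tilde Q$ therefore adds at most $4\log(N+1)$.
- Replacing $(x',\lambda')$ by $(x,\lambda)$ changes $\log\varphi_k$ by at most $b+2$. This adds at most $2b+4$ for each heavy code. By (5), the expected number of heavy codes is $\lesssim N\eta$.

By the chain rule, each code then contributes the sum, over the pieces, of the mass of the piece times the conditional divergence within it. Consider a code of $T_{k+1}$.

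For any probability measure $M$ and any $f\ge0$, we have $M[f\log(f/Mf)]\le M[f\log f-f+1]\le M(f-1)^2$. Hence the two light pieces contribute at most $P_s(w_L-1)^2\lesssim\eta$.

Let $p=(1-s)P_nw_H\lesssim\eta$ be the mass of the heavy indices. They contribute at most

$$(1-s)P_n\Big[w_H\log\frac w{\tilde\varphi_k}\Big]+p\log\frac{(P_n+P_n')\tilde\varphi_k}{p}.$$

The heavy points satisfy the same bound, with $sP$ in place of $(1-s)P_n$ and with normalizer $P\tilde\varphi_k$. Take expectations, and use (9), (10), Jensen's inequality and $p\log(v/p)\le v$. The total contribution of the code is

$$\lesssim\ \eta\log W+\eta\log\Big(1+\frac2{(k+1)\varepsilon}\Big)+e^{-kx/16}.\tag{11}$$

Finally, $\sum_{k\ge0}e^{-kx/16}\lesssim1/x$, and

$$\sum_{k=1}^j\log\Big(1+\frac2{k\varepsilon}\Big)\le\sum_{k=1}^j\log\frac jk+j\log\Big(1+\frac2{j\varepsilon}\Big)\lesssim j\log\Big(e+\frac1{\varepsilon j}\Big).$$

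Summing (11) over all codes gives $I_j\lesssim(r+\log(2/\delta))K_j=n\tau K_j$. ∎

Expand $(1-v)^{-b}=\sum_{j\ge1}c_jv^{j-1}$, where $0<c_j\lesssim j^{b-1}$. A stationary weight then has the form

$$w=\sum_{j\ge1}\omega_jL^{j-1},\qquad \omega_j=x^bc_j\lambda^{j-1}.$$

Let $\mathcal E=\eta\varepsilon+\sqrt\tau$ if $\alpha<2/3$, and $\mathcal E=\varepsilon$ otherwise. In both cases $\eta\varepsilon+\sqrt\tau\lesssim\mathcal E\lesssim\varepsilon$.

**Lemma A.2.** *On the event of Lemma A.1, every stationary weight satisfies*

$$\sum_{j\ge1}\frac{\omega_j}j\big|(P_n-P)L^j\big|\lesssim\sqrt{W\log W}\;\mathcal E .$$

*Proof.* We repeatedly use that $\sum_jj^{p-1}e^{-jv}\le C_pv^{-p}$ for $p>0$ and $0<v\le1$.

Set $\kappa=(b-1)/2$ if $\alpha<2/3$, that is, if $b<3$. Set $\kappa=b-1$ otherwise. In both cases $j^{b-3}\log(j+1)\lesssim j^{\kappa-1}$. The product $\eta\tau\varepsilon^{-\kappa}$ equals $\eta\varepsilon\sqrt\tau$ in the first case and $\eta\varepsilon^2$ in the second. Thus

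$$\sqrt{\eta\tau\varepsilon^{-\kappa}}\le\mathcal E.\tag{12}$$

Split $(P_n+P)L^j=m_j^-+m_j^+$, according to whether $w<2^b$ or $w\ge2^b$. After inserting (7), there are three sums to bound.

*The linear term.* This sum equals $\tau(P_sw^2+Pw)$. From (5) and $w\lesssim\varepsilon^{-b}$ we get $P_sw^2\lesssim1+\eta\varepsilon^{-b}$, and

$$Pw\lesssim1+\min\{W\eta,\varepsilon^{-b}\}\lesssim\sqrt W\,(1+\eta\varepsilon^{-b}).$$

The sum is therefore $\lesssim\sqrt W(\tau+\eta\varepsilon)$.

*Small weights.* Where $w<2^b$ we have $\lambda L<1-x/2$. Hence $\omega_j\sqrt{m_j^-}\lesssim x^bj^{b-1}e^{-jx/4}$. Also $K_j\lesssim(j+1/x)(1+\eta\varepsilon^{-\kappa})\log W$. Since

$$\sum_jx^bj^{b-2}e^{-jx/4}\sqrt{j+1/x}\lesssim\sqrt x\le1,$$

this part is $\lesssim\sqrt{\tau(1+\eta\varepsilon^{-\kappa})\log W}$.

*Large weights.* By (5), $\sum_j\omega_jm_j^+\le(P_n+P)[w\mathbb 1\{w\ge2^b\}]\lesssim W\eta$. Moreover $\omega_j\lesssim x\,j^{b-1}e^{-\varepsilon j/2}$, and the factor $x$ cancels the term $1/x$ in $K_j$. Using $\log(e+v)\lesssim1+v^{(b-1)/2}$, we obtain

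$$\sum_j\frac{\omega_jK_j}{j^2}\lesssim\sum_je^{-\varepsilon j/2}\Big(j^{\kappa-1}+\eta\,j^{b-2}\log W\log\big(e+\tfrac1{\varepsilon j}\big)\Big)\lesssim\varepsilon^{-\kappa}+\eta\,\varepsilon^{1-b}\log W.$$

The Cauchy-Schwarz inequality now gives

$$\sum_j\frac{\omega_j}j\sqrt{\tau K_jm_j^+}\lesssim\sqrt{W\log W}\,\Big(\sqrt{\eta\tau\varepsilon^{-\kappa}}+\eta\varepsilon\Big).$$

Combining the three bounds with (12) proves the lemma. ∎

We now connect the empirical problem to the population problem. Fix a sample that satisfies (8), and fix $\eta\in(0,1)$, $\mu>0$ and $B>(2/\varepsilon)^b$. For $0\le w\le B$ and $s\in[0,1]$, define

$$J(w,s)=\frac1rF(wP_s)+\varepsilon P_sw-\mu\log(1-P_sw)-\mu\log(P_sw^\alpha-a),$$

with value $+\infty$ unless both logarithms have positive arguments. Let $V(s)=\inf_{0\le w\le B}J(w,s)$.

**Regularity.** The function $e^{-J(w,s)/\mu}$ is Lipschitz in $s$, uniformly in $w$. A constant weight $w_0\in(a^{1/\alpha},1)$ shows that its supremum over $w$ is bounded away from zero. Thus $V$ is Lipschitz on $[0,1]$.

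The set $\{0\le w\le B\}$ is weakly compact in $L^2(P_n+P)$. On this set, $P_sw$ is weakly continuous. So is $F(wP_s)$, as one sees by approximating $1-\ell$ in $L^1$ by finite sums of product functions. The functional $P_sw^\alpha$ is concave and norm continuous, hence weakly upper semicontinuous. The infimum defining $V(s)$ is therefore attained.

**Minimizers are stationary.** Let $w$ be a minimizer at $s\in(0,1)$. Put

$$g=1-L,\qquad t=\varepsilon+\frac\mu{1-P_sw},\qquad \gamma=\frac{\alpha\mu}{P_sw^\alpha-a},\qquad \Psi(v)=(g+t)v-\frac\gamma\alpha v^\alpha .$$

At each point of $\mathcal Z$, the unique minimizer of $\Psi$ on $[0,B]$ is $w^*=\min\{B,(\gamma/(g+t))^b\}$. By concavity of $v^\alpha$,

$$J\big((1-\theta)w+\theta w^*,s\big)\le J(w,s)+\theta\,P_s[\Psi(w^*)-\Psi(w)]+O(\theta^2)\qquad\text{as }\theta\downarrow0.$$

Hence $w=w^*$ almost everywhere, and we use $w^*$ as the version of $w$. Since $P_sw<1$, we must have $\gamma<1+t$. Set $x=\gamma/(1+t)$ and $\lambda=1/(1+t)$. Then $\gamma/(g+t)=x/(1-\lambda L)\le2/\varepsilon$. The cap $B$ is thus inactive, and $w$ is stationary.

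**The derivative.** We have $V\le J(w,\cdot)$, with equality at $s$. Wherever $V$ is differentiable, it follows that $V'(s)=\partial_sJ(w,s)=(P-P_n)\Psi(w)$. Using $\gamma w^\alpha=(g+t)w$, we find

$$-\Psi(w)=\frac{x^b(1-\lambda L)^{1-b}}{\lambda(b-1)}=\text{const}+\sum_{j\ge1}\frac{\omega_j}jL^j .$$

Lemma A.2 gives $|V'(s)|\lesssim\sqrt{W\log W}\,\mathcal E$. The right-hand side is integrable over $s\in(0,1)$, so

$$|V(1)-V(0)|\lesssim\mathcal E,\tag{13}$$

with a constant that does not depend on $\mu$ or $B$.

**Removing the regularization.** For $s\in\{0,1\}$, let $V_0(s)$ be the infimum of $F(wP_s)/r+\varepsilon P_sw$ over all weights feasible for $P_s$. Both barrier terms are nonnegative, so $V(s)\ge V_0(s)$. Conversely, mixing a feasible weight with an arbitrarily small amount of $w_0$ makes both constraints strict, and they remain strict after truncation at a large $B$. Hence $V(s)\to V_0(s)$ as $\mu\to0$ and $B\to\infty$, and (13) holds for $V_0$.

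By (5), the penalty $\varepsilon P_sw$ lies in $[\varepsilon-\varepsilon\eta/\alpha,\ \varepsilon]$ for every feasible weight. Therefore

$$\big|\mathcal R^\alpha_\eta(P_n)-\mathcal R^\alpha_\eta(P)\big|\le r|V_0(1)-V_0(0)|+r\varepsilon\eta/\alpha\lesssim r\mathcal E .$$

This proves Theorem 3.2(a). Taking $\alpha=1/2$ gives Theorem 2.2. ∎

### A.2 Proof of Theorem 3.3

We run the preceding proof with one weight $w^c$ for each population. Symmetrize $\ell$ within each population, and move all $d$ centers with the same parameter $s$. In $J$, give each population its own penalty and its own two barrier terms, all multiplied by $r_c/r$.

Let $\ell^c(z,T)$ be the loss of a full $r$-tuple $T$ after $z$ replaces its first entry from population $c$. Let $L^c(z)$ be the mean of $\ell^c(z,T)$ when $T$ is drawn from the shifted populations. Varying one weight at a time shows that $w^c=(x_c/(1-\lambda_cL^c))^b$, with the same bounds on $x_c$ and $\lambda_c$ as before. The derivative $V'(s)$ is the average, with weights $r_c/r$, of the $d$ corresponding series.

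In Lemma A.1, let a fingerprint consist of $j$ full $r$-tuples. Generate the codes of population $c$ from that population's sample, ghost sample, grid parameters and piece probabilities, with $\varphi_k$ built from $\ell^c$. There is now one statistic $\Xi^c$ for each population. The exchange argument applies to each of them, and a union bound adds $\log d\le r$ to $I_j$.

The grid and mixture costs in Step 4 sum to $O(r\log(j+1))$. In (11), bound $\eta$ and $e^{-kx/16}$ by $1$. This proves (7) for every population, with $K_j=j\log W\log(e+1/(\varepsilon j))$. That value is at most the original $K_j$ at $\eta=1$. The remaining estimates therefore apply with $\eta=1$, and they give an error $\lesssim r\varepsilon$. ∎

### A.3 Proof of Theorems 2.3 and 3.2(b)

In this section, constants may depend on $\alpha$ and $\xi$. The assumption $a^r\ge\xi$ gives $a\ge\xi$ and $r\eta\le\log(1/\xi)$.

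**The loss.** Let $\mathcal Z$ consist of a point $o$ and all finite subsets of $[0,1]$. Call two sets *adjacent* if they are distinct and intersect. Put $\ell=0$ if all arguments equal $o$, or if exactly two arguments differ from $o$ and these two are adjacent. Put $\ell=1$ otherwise. The empty set then behaves like $\bot$. Writing $E(\nu)$ for the $\nu\otimes\nu$-measure of the adjacent ordered pairs, we have

$$F(\nu)=\nu(o)^r+\binom r2\nu(o)^{r-2}E(\nu).$$

Suppose that $P(o)=1-p$ with $p\le c_0/r$, where $c_0\le 1/2$ is a small constant. For a feasible $w$, let $\nu=wP$ and $A=P[w^\alpha\mathbb 1\{z\ne o\}]$. By (5), $\nu(\mathcal Z\setminus\{o\})\lesssim p+\eta\lesssim1/r$. Hölder's inequality gives $A\lesssim c_0^{1-\alpha}/r$, so $A\le a/(2r)$ once $c_0$ is small enough.

The constraint $Pw^\alpha\ge a$ now reads

$$\nu(o)^r\ge f(A):=\Big(\frac{a-A}{(1-p)^{1-\alpha}}\Big)^{r/\alpha}.$$

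On $[0,a/(2r)]$ we have $f\asymp1$ and $-f'\asymp r$. Since $\nu(o)^{r-2}\ge\nu(o)^r\gtrsim1$, every feasible weight satisfies

$$F(\nu)\gtrsim1\qquad\text{and}\qquad F(\nu)\ge f(0)-CrA+c\,r^2E(\nu).\tag{14}$$

**The parametric term.** Let $P$ and $P'$ put masses $p=c_0/r$ and $p'=p+c'/\sqrt{rn}$ on the set $\{0\}$, and the rest on $o$. Then $n\chi^2(P'\|P)\le2c'^2/c_0$. For small $c'$, the laws of the two samples are within $1/8$ in total variation.

Consider the channel that turns $o$ into $\{0\}$ with probability $\zeta=(p'-p)/(1-p)$. It maps $P$ to $P'$. By data processing, it maps the ball around $P$ into the ball around $P'$. On distributions supported by $o$, $\{0\}$ and $\bot$, it multiplies the probability of zero loss by $(1-\zeta)^r$. The first bound in (14) now gives

$$\mathcal R^\alpha_\eta(P')-\mathcal R^\alpha_\eta(P)\gtrsim r\zeta\gtrsim\sqrt{r/n}.$$

A valid certificate is at least $\mathcal R^\alpha_\eta(P')$ with probability $3/4$ under $P'$, and hence with probability at least $5/8$ under $P$. This proves the first claim.

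**Two random populations.** For a large constant $\Gamma$, to be chosen below, set

$$\theta=\Big(\frac r{1000\,\Gamma n}\Big)^\beta,\qquad p=\eta\theta^b,\qquad q=\frac{\Gamma\theta}{r\eta}.$$

Then $npq=1/1000$ and $\eta^\alpha p^{1-\alpha}=\eta\theta$. If the constant in the assumption $r\eta\ge C_{\alpha,\xi}(r/n)^\beta$ is large enough, then

$$q\le1/2,\qquad p\le\min\{c_0/r,\ \eta/2\},\qquad \eta\theta\le a/r.$$

We draw a graph on $N$ vertices in one of two ways. Later we let $N\to\infty$ with all other parameters fixed.

- *Null.* Each edge is present independently with probability $q$.
- *Planted.* The vertices receive independent uniform signs. Edges between opposite signs are present independently with probability $2q$, and there are no other edges.

We represent each vertex by a set of $N-1$ labels. For every edge, its two endpoints receive a common label. For every non-edge, they receive separate labels. All labels are drawn independently and uniformly from $[0,1]$. For $N\ge3$, adjacency of the sets almost surely reproduces the graph. Let $P$ give mass $p/N$ to each of these sets, and mass $1-p$ to $o$.

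**The risks differ.** In the planted model, let $\nu$ spread mass $\eta/2$ uniformly over the larger side. Then $E(\nu)=0$ and $A\ge\eta\theta/2$. Choose $\nu(o)=f(\eta\theta/2)^{1/r}$. Since $\nu(o)^\alpha\le(1-\eta)/(1-p)\le1-\eta/2$, the total mass is at most $1$, and the weight is feasible. Hence, for a constant $c_1>0$ that does not depend on $\Gamma$,

$$\mathcal R^\alpha_\eta(P)\ge1-f(0)+c_1r\eta\theta .$$

In the null model, apply Hoeffding's inequality and a union bound. With probability $1-o(1)$, for all vertex sets $S$ and $S'$, the number of ordered adjacent pairs in $S\times S'$ is $q|S||S'|+O(N^{3/2})$. By bilinearity, the estimate extends to vertex weights in $[0,1]$.

Given a feasible $w$, let $\eta v$ be the $\nu$-mass of the vertices with $w\le N^{1/8}$. The other vertices contribute at most $N^{-(1-\alpha)/8}$ to $A$. Hölder's inequality and the edge estimate give, uniformly in $w$,

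$$A\le(\eta v)^\alpha p^{1-\alpha}+o(1),\qquad E(\nu)\ge q(\eta v)^2-o(1).\tag{15}$$

Substituting into (14), we obtain

$$F(\nu)\ge f(0)-r\eta\theta\,\sup_{v\ge0}\big(Cv^\alpha-c\,\Gamma v^2\big)-o(1).$$

The supremum tends to zero as $\Gamma\to\infty$. Fix $\Gamma$ so that it is at most $c_1/4$. Then, with probability $1-o(1)$ under the null model,

$$\mathcal R^\alpha_\eta(P)\le1-f(0)+\tfrac12c_1r\eta\theta .$$

**The samples look alike.** The positions of the sample points that differ from $o$ have the same law in both models. By Markov's inequality, their number $m$ is at most $20np$ with probability at least $0.95$. With probability $1-o(1)$, they come from distinct vertices. Given the graph induced on these vertices, their label sets have the same law in both models. It therefore suffices to compare the two graph models on $m$ vertices.

Given the signs $\sigma$, the likelihood ratio of the planted model to the null model is

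$$\prod_{i<k}\Big(1-\sigma_i\sigma_k\frac{G_{ik}-q}{1-q}\Big),$$

where $G$ is the adjacency matrix. Multiply two copies with independent signs and integrate under the null. Products of independent uniform signs are again uniform, so (6) gives

$$1+\chi^2=\mathbb E_\sigma\prod_{i<k}\Big(1+\frac{q\,\sigma_i\sigma_k}{1-q}\Big)\le\mathbb E_\sigma\exp\Big(q\big(\textstyle\sum_i\sigma_i\big)^2\Big)\le(1-2mq)^{-1/2}.$$

For $m\le20np$ we have $mq\le0.02$, and thus $\frac12\sqrt{\chi^2}<0.073$. For large $N$, the two laws of the sample are therefore within $1/8$ in total variation.

A valid certificate is at least $1-f(0)+c_1r\eta\theta$ with probability at least $3/4$ under the planted model. The same event has probability at least $5/8$ under the null model. Consequently, for some realization $P$ of the null model, its excess is at least $c_1r\eta\theta/2$ with probability at least $1/2$. Since $\theta\asymp(r/n)^\beta$, this proves Theorem 3.2(b).

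Finally, take $\alpha=1/2$ and $\eta=\rho^2$. If $r\eta\ge C_{1/2,\xi}(r/n)^{1/3}$, the larger of the two lower bounds gives (4). Otherwise $r\eta(r/n)^{1/3}\lesssim(r/n)^{2/3}\le(r/n)^{1/2}$, and the parametric bound alone gives (4). This proves Theorem 2.3. ∎
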